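\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Reg}{\operatorname{Regret}}

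\title{\bf From I.I.D.\ Error Bars to Exploration:\\ Sample-Efficient Reinforcement Learning\\ in Discontinuous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General guarantees for reinforcement learning (RL) with function approximation usually rest on an eluder-type dimension and a uniform covering number. Both can be infinite once the dynamics contain a switch or a threshold. We propose a framework in which a single transition only has to be learnable, with valid error bars, from i.i.d.\ data. Under this condition our algorithm, HALving Over policies (HALO), has $\sqrt T$ regret against any policy class of polynomial growth. We apply the framework to systems $s'=U\phi(s,a)+\xi$ with piecewise rational features and rewards, where both the matrix $U$ and the law of $\xi$ are unknown and unrestricted. The regret is $\tilde{\cO}(\sqrt T)$ times a polynomial in the dimensions, the horizon, the logarithm of the number of actions, and the number of operations needed to evaluate the features and rewards. No continuity, norm bound, moment, density or finite precision is assumed. We also show that four of the remaining assumptions cannot be dropped. In particular, exogenous noise that is correlated over time makes the problem exponentially hard even when its law is known.
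\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent has to collect reward in an environment that it can learn about only by acting in it. When the state space is large, the agent must generalize, and a central task of the theory is to find the structure that makes this possible. Bellman rank \citep{jiang17}, witness rank \citep{sun19}, Bellman eluder dimension \citep{jin21} and bilinear classes \citep{du21} are increasingly general answers. \citet{chen22} brought them together in the Admissible Bellman Characterization (ABC) class. Their algorithm OPERA has regret controlled by a functional eluder dimension and a uniform covering number.

The example that most distinguishes ABC from earlier frameworks is the kernelized nonlinear regulator (KNR) of \citet{mania20} and \citet{kakade20},
\begin{equation}\label{eq:dyn}
s_{h+1}=U_h^*\phi_h(s_h,a_h)+\xi_h ,
\end{equation}
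with known features $\phi_h$ and unknown matrices $U_h^*$. Existing analyses estimate $U_h^*$ and then argue that a small parameter error has a small effect on values. The second step uses either Gaussian noise in every coordinate \citep{kakade20,chen22} or Lipschitz continuity \citep{osband14,curi20}.

Many systems have neither property. Mechanical systems have impacts and friction, and their kinematic coordinates carry no noise. Inventory systems have fixed costs and discrete demand. In such systems an arbitrarily small parameter error can change a value by a constant, so no finite set of models chosen in advance is adequate. Without norm bounds the eluder dimension is of no help either. For the one-parameter family $a\mapsto 2^a\theta$ on the actions $\{1,\dots,J\}$, it equals $J$. This leads to the following question:
\begin{center}
\emph{Is sample-efficient exploration possible without continuity, without smoothing noise,\\ and without a bound on the eluder dimension?}
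\end{center}

We show that it is. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We introduce \emph{certifiable classes}, in which one transition can be learned with error bars from i.i.d.\ inputs. We design an algorithm, HALO, with $\sqrt T$ regret on every such class (Theorem~\ref{thm:halo}).
\item We prove that system~\eqref{eq:dyn} is certifiable whenever the features and rewards are piecewise rational, for all matrices and all noise laws. This gives a $\sqrt T$ regret bound whose parameters only count dimensions, steps, actions and operations (Theorem~\ref{thm:reg}). We know of no earlier bound for this class that is polynomial in the horizon.
\item We prove that the guarantee fails without independence of the noise over time, without linearity in the parameter, without the operation count, or without finiteness of the action set (Theorem~\ref{thm:lower}).
\end{itemize}
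Table~\ref{tab} compares the assumptions. Our results concern sample complexity only. For Gaussian noise, the earlier bounds have a smaller polynomial factor and allow arbitrary measurable features and continuous actions.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Noise & Regularity & Magnitudes used & Horizon\\
\midrule
\citet{kakade20} & Gaussian & none & norms, noise level & polynomial\\
\citet{chen22} & Gaussian & none & norms, noise level & polynomial\\
\citet{curi20} & sub-Gaussian & Lipschitz & also Lipschitz constants & exponential\\
Theorem~\ref{thm:reg} & any, unknown & piecewise rational & none & polynomial\\
\bottomrule
\end{tabular}
\caption{Regret guarantees for system~\eqref{eq:dyn}. The last row assumes a finite action set and depends on the logarithm of its size.}\label{tab}
\end{table}

\paragraph{Organization.}
\S\ref{sec:prelim} fixes the setting. \S\ref{sec:frame} defines certifiable classes and gives instances. \S\ref{sec:main} presents HALO and the main results, and \S\ref{sec:concl} concludes. Related work and all remaining proofs are in the appendix.

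\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\nu(v)=\int v\,d\nu$ and $Pb(x)=\int b(s')P(ds'\mid x)$. The symbol $\cO$ hides absolute constants, and $\tilde\cO$ also hides powers of logarithms of the displayed parameters and of $1/\delta$. As is customary, suprema and selections are taken to be measurable.

\section{Preliminaries}\label{sec:prelim}

We consider an episodic Markov decision process (MDP) with state space $\cS$, finite action set $\cA$, horizon $H$, fixed initial state $s_1$ and known rewards $r_h:\cS\times\cA\to[0,1]$. A \emph{model} $M=(P_1,\dots,P_{H-1})$ is a sequence of transition kernels. For a deterministic policy $\pi=(\pi_1,\dots,\pi_H)$, we write $\EE_M^\pi$ and $\PP_M^\pi$ for expectation and probability under $\pi$ in $M$. The value of $\pi$ is $V_M^\pi=\EE_M^\pi\sum_h r_h(s_h,a_h)$. We omit the subscript for the true model $M^*$, whose optimal value is $V^*$. If the learner plays $\pi^1,\dots,\pi^T$, its regret and its regret against a class $\Pi$ are
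\[
\Reg(T)=\sum_{t=1}^T\bigl(V^*-V^{\pi^t}\bigr),\qquad
\Reg_\Pi(T)=\sum_{t=1}^T\Bigl(\sup_{\pi\in\Pi}V^\pi-V^{\pi^t}\Bigr).
\]

\paragraph{Hypothesis Classes.}
The learner has a model class $\cM=\cP_1\times\dots\times\cP_{H-1}$ containing $M^*$, and a policy class $\Pi=\Pi_1\times\dots\times\Pi_H$. We say that $\Pi$ has \emph{growth exponent} $D\ge1$ if every $\Pi_h$ has at most $(em)^D$ distinct restrictions to any $m\geq 1$ states. This is a condition of VC type, and $\Pi$ may be infinite.

\paragraph{Piecewise Rational Maps.}
A rational map has degree at most $k$ if it equals $(p_1,\dots,p_m)/q$ for real polynomials $p_1,\dots,p_m,q$ of degree at most $k$.

\begin{definition}[Complexity]\label{def:tau}
A map between Euclidean spaces has \emph{complexity} at most $\tau\ge1$ if it is computed by a binary decision tree of depth at most $\tau$ of the following kind. Each node carries a rational map $R$ of degree at most $2^\tau$, whose denominator is nonzero on the inputs that reach the node. An internal node tests whether the scalar $R(x)$ is nonnegative, and a leaf outputs $R(x)$.
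\end{definition}

The coefficients are arbitrary real numbers, and the map need not be continuous or bounded. A program with $m$ outputs that performs at most $t$ operations from $\{+,-,\times,\div,\ge\}$ has complexity at most $t+\log_2m+1$.

\section{Certification Framework}\label{sec:frame}

We define certifiable classes in \S\ref{sec:cert} and give instances in \S\ref{sec:inst}.

\subsection{Certifiable Classes}\label{sec:cert}

The learner will need to predict two things: rewards, and how often two decision rules disagree. For $k\in[H]$, let $\cG_k$ consist of the functions
\[
s\mapsto r_k(s,\pi_k'(s))\qquad\text{and}\qquad s\mapsto\ind\{\pi_k'(s)\ne\pi_k''(s)\},\qquad \pi_k',\pi_k''\in\Pi_k .
\]
The \emph{discriminators} at step $h$ are their backups,
\[
\cB_h=\bigl\{s\mapsto\EE_M^\pi[g(s_k)\mid s_{h+1}=s]\;:\;M\in\cM,\ \pi\in\Pi,\ k>h,\ g\in\cG_k\bigr\}.
\]

\begin{definition}[Certifiable Class]\label{def:cert}
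Let $K\ge1$. The pair $(\cM,\Pi)$ is \emph{$K$-certifiable at level $\delta$} if, for every $h<H$ and $n\le T$, some rule maps $n$ transitions to a set $\cC\subseteq\cP_h$ with the following property. Let $P^*\in\cP_h$, let $\mu$ be any distribution on $\cS\times\cA$, and draw the transitions $(x,s')$ independently with $x\sim\mu$ and $s'\sim P^*(\cdot\mid x)$. Then, with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Validity)} $P^*\in\cC$.
\item \textbf{(Small Average Width)}
$\displaystyle \EE_{x\sim\mu}\sup_{P\in\cC}\,\sup_{b\in\cB_h}|Pb(x)-P^*b(x)|\le\sqrt{K/n}$.
\end{enumerate}
\end{definition}

The suprema lie inside the expectation. Thus the learner must predict well on most inputs and must also know which inputs those are.

\paragraph{Comparison with Eluder-Type Conditions.}
An eluder argument constructs nested valid sets $\cC_1\supseteq\cC_2\supseteq\cdots$, with $\cC_t$ based on the first $t-1$ transitions. It then bounds the sum of their widths at $x_1,\dots,x_n$ by some $\sqrt{K_0n}$, for an arbitrary input sequence \citep{russo13}. If the inputs are i.i.d., nestedness and Azuma's inequality give Definition~\ref{def:cert} with $K=\cO(K_0+\log(1/\delta))$. Certifiability is therefore implied by such sequential bounds. The next example shows that the converse fails.

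\subsection{MDP Instances That Are Certifiable}\label{sec:inst}

\paragraph{An Unknown Threshold.}
Suppose that the transition from $x$ follows one of two known kernels according to $\ind\{g(x)\le\theta\}$. Here $g$ is known, $\theta$ is unknown, and the next state reveals the indicator. If $g$ takes infinitely many values, the eluder dimension and the uniform covering number are infinite. However, the thresholds consistent with $n$ i.i.d.\ samples disagree only between the two samples adjacent to $\theta$. With probability $1-\delta$ this region has mass at most $2\log(2/\delta)/n$, so $K=\cO(\log(2/\delta))$.

\paragraph{Piecewise Rational Regulators.}
Our main instance is the following class.

\begin{definition}[Piecewise Rational Regulator]\label{def:prr}
A \emph{piecewise rational regulator} has $\cS=\RR^{d_s}$ and dynamics~\eqref{eq:dyn}, where:
\begin{enumerate}[label=(\alph*)]
\item for every $h$ and $a$, the known map $s\mapsto(\phi_h(s,a),r_h(s,a))\in\RR^{d_\phi}\times[0,1]$ has complexity at most $\tau$;
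\item the matrices $U_h^*\in\RR^{d_s\times d_\phi}$ are unknown and arbitrary;
\item the noise vectors $\xi_h\sim\nu_h^*$ are independent across steps and episodes, and the $\nu_h^*$ are unknown, arbitrary probability measures on $\RR^{d_s}$.
\end{enumerate}
\end{definition}

The class contains piecewise affine systems with known switching rules, polynomial systems with chaotic behavior, and ReLU networks with an unknown last layer. The noise may have atoms, may be confined to a curve, and may have no mean. A random initial state can be modeled by a first step with $\phi_1=0$.

We let $\cP_h$ contain the kernels $P_{U,\nu}(\cdot\mid x)=\mathrm{Law}(U\phi_h(x)+\xi)$, $\xi\sim\nu$, for all $U$ and $\nu$. The policy class is built from a \emph{pool} of $N\le T$ earlier episodes, played with any policies. For a matrix $W_h$, the pool has residuals $e_h^j(W_h)=s_{h+1}^j-W_h\phi_h(s_h^j,a_h^j)$, $j\in[N]$. Put $\bar r_h=\lfloor Nr_h\rfloor/N$. For $W=(W_1,\dots,W_{H-1})$, define $Q_H^W=\bar r_H$ and
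\begin{equation}\label{eq:Q}
Q_h^W(s,a)=\bar r_h(s,a)+\frac1N\sum_{j=1}^N\max_{a'\in\cA}Q_{h+1}^W\bigl(W_h\phi_h(s,a)+e_h^j(W_h),\,a'\bigr).
\end{equation}
Let $\pi_h^W$ be greedy for $Q_h^W$, with ties broken in a fixed order, and let $\Pi_h$ be the set of all $\pi_h^W$. Throughout, $T\geq2$ and
\[
\ell=c\,H\bigl(\tau+\log(|\cA|T)\bigr)
\]
for a sufficiently large absolute constant $c$.

\begin{proposition}[Piecewise Rational Regulators Are Certifiable]\label{prop:cert}
For every fixed pool, $\Pi$ has growth exponent $D=\cO(Hd_sd_\phi\ell)$, and $(\cM,\Pi)$ is $K$-certifiable at level $\delta$ with
\[
K=\cO\Bigl(\bigl(H^2d_sd_\phi\ell+\log(1/\delta)\bigr)\,d_\phi^2\,\ell^2\log^2T\Bigr).
\]
\end{proposition}

The rule keeps a matrix $U$ if its residuals pass a test of independence from the features. Passing the test means that the noise law is nearly invariant under the shift $(U^*-U)(\phi-\phi')$, on average over two random features $\phi,\phi'$. The difficulty is to move the supremum over $U$ inside this average. Suppose that many sampled feature differences each had their own matrix and discriminator detecting them. Undetected shifts can be added together, so these witnesses would read off which terms occur in any subset sum. They would then produce exponentially many patterns on $\RR^{d_\phi}$, which piecewise rational functions cannot do. Lemma~\ref{lem:max} makes this precise.

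\begin{proposition}[The Pool Yields a Near-Optimal Policy]\label{prop:approx}
With probability at least $1-\delta$ over the pool,
\[
V^*-\sup_{\pi\in\Pi}V^\pi=\cO\Bigl(H^3\sqrt{\bigl(H\log(2|\cA|N)+\log(1/\delta)\bigr)/N}\Bigr).
\]
\end{proposition}

Both propositions are proved in \S\ref{app:prr}.

\section{Algorithm and Main Results}\label{sec:main}

We describe the algorithm, state its regret bound, and then turn to piecewise rational regulators.

\subsection{HALO Algorithm}

Algorithm~\ref{alg} maintains a set of models $\cC\subseteq\cM$. From $\cC$ it computes a pessimistic value and a width for each policy:
\[
\underline V(\pi)=\inf_{M\in\cC}V_M^\pi,\qquad
\wid(\pi)=\sup_{M,M'\in\cC}\ \max_{k\in[H]}\ \sup_{g\in\cG_k}\bigl|\EE_M^\pi g(s_k)-\EE_{M'}^\pi g(s_k)\bigr| .
\]

Given a finite set of policies, the algorithm plays uniformly among those whose width is still large. One batch of such episodes makes the width of half of them small. A suitable finite set is not available in advance, so the algorithm grows one, a step at a time. Once the distribution of $s_k$ under a prefix $u=(u_1,\dots,u_{k-1})$ is understood, $\Pi_k$ can be replaced by an \emph{$\eta$-net}. This is a maximal set of rules that pairwise disagree with probability more than $\eta$ under that distribution.

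\begin{algorithm}[t]
\caption{HALving Over policies (HALO)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $\cC=\cM$. Stop as soon as $T$ episodes have been played.
\FOR{phase $\eta=1,\frac12,\frac14,\dots$}
\STATE Set $n=\lceil16H^2K/\eta^2\rceil$, and let $\cN_0$ contain only the empty prefix.
\FOR{stage $k=1,\dots,H+1$}
\STATE Keep $u\in\cN_{k-1}$ if it extends to some $\pi^u\in\Pi$ with $\underline V(\pi^u)\ge\sup_{\pi\in\Pi}\underline V(\pi)-13H^2\eta$.\label{line:keep}
\STATE Let $R$ contain one such $\pi^u$ for each kept $u$.
\REPEAT
\STATE Play $n$ episodes, each with a policy drawn independently and uniformly from $R$.
\STATE For each $h<H$, apply the rule of Definition~\ref{def:cert} to the step-$h$ transitions of this batch, and intersect the $h$th factor of $\cC$ with the result.
\STATE Remove from $R$ every policy with $\wid(\pi)\le\eta$.
\UNTIL{$R$ is empty}
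\STATE If $k\le H$, pick any $\hat M\in\cC$. Let $\cN_k$ consist of the prefixes $(u,\pi_k)$, where $u$ is kept and $\pi_k$ ranges over an $\eta$-net of $\Pi_k$ for the law of $s_k$ under $u$ in $\hat M$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\cC$ becomes empty or no prefix is kept, the remaining episodes are played arbitrarily. This happens only on the failure event of the next theorem.

\subsection{Regret Bounds}

\begin{theorem}[Regret Bound of HALO]\label{thm:halo}
Suppose that $M^*\in\cM$, that $\Pi$ has growth exponent $D$, and that $(\cM,\Pi)$ is $K$-certifiable at level $\delta/(HT)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg_\Pi(T)=\cO\bigl(H^4\sqrt{DKT}\,\log(2DT)\bigr).
\]
\end{theorem}

The proof is in \S\ref{app:main}. The bound involves no cover of $\cM$ and no sequential dimension. The class $\Pi$ need not contain an optimal policy.

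\subsection{Implication for Piecewise Rational Regulators}

Play one arbitrary episode. Then, for $N=1,2,4,\dots$, use the first $N$ episodes as the pool and run HALO for the next $N$ episodes.

\begin{theorem}[Piecewise Rational Regulators]\label{thm:reg}
For every piecewise rational regulator, with probability at least $1-\delta$, this procedure satisfies
\[
\Reg(T)=\tilde\cO\Bigl(H^{15/2}\,d_s\,d_\phi^2\,(\tau+\log|\cA|)^2\sqrt T\Bigr).
\]
The bound is uniform over all matrices $U_h^*$, all noise laws $\nu_h^*$, and all coefficients of the features and rewards.
\end{theorem}

In particular, a uniformly chosen iterate is $\epsilon$-optimal on average after $\tilde\cO(1/\epsilon^2)$ times polynomially many episodes. The action set may be very large. For example, it may consist of all vectors of $m$ floating-point numbers.

\subsection{Necessity of the Remaining Assumptions}

\begin{theorem}[Lower Bounds]\label{thm:lower}
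In each of the following settings, the noise law is known, and for every learner and every $T$ in the stated range some system forces expected regret at least $T/2$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Correlated Noise)} Definition~\ref{def:prr} holds, except that the noise vectors within an episode are dependent. They are drawn before the episode starts, independently of everything else. The parameters are $d_s,d_\phi,H,\log|\cA|=\cO(n)$ and $\tau=\cO(n^2)$, and $T\le2^n/4$.
\item \textbf{(Nonlinear Parameter)} The term $U^*\phi$ is replaced by a member of a class of $J$ functions whose eluder dimension is at most $9$ at every scale. Here $d_s=1$, $H=2$, $|\cA|=J$, the reward has complexity $\cO(\log J)$, and $T\le J/4$.
\item \textbf{(Complexity)} Definition~\ref{def:prr} holds with $d_s=d_\phi=1$, $H=2$, $|\cA|=J$ and $\tau=\cO(J\log J)$, and $T\le J/4$.
\item \textbf{(Infinitely Many Actions)} Definition~\ref{def:prr} holds with $d_s=d_\phi=\tau=1$ and $H=2$, but $\cA=(0,\infty)$. Here $T$ is arbitrary.
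\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:lower}. In part (a), the unknown part of the dynamics is the scalar recursion $x_k=\langle\theta,a\rangle x_{k-1}+\zeta_k$ modulo a prime. The correlation is designed so that this trajectory reveals one polynomial of degree $n$ in the gain $\langle\theta,a\rangle$, and nothing else.

\section{Conclusion and Future Work}\label{sec:concl}

We have reduced exploration to learning one transition, with error bars, from i.i.d.\ data. Through this reduction, linearly parameterized systems with additive white noise have $\sqrt T$ regret without any continuity or smoothing. A count of arithmetic operations takes the place of the analytic assumptions.

We have not optimized the polynomial in Theorem~\ref{thm:reg}, and its correct degree is open. HALO is not computationally efficient. It would also be useful to know which conditions on a continuous action set exclude the obstruction in Theorem~\ref{thm:lower}(d).

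\appendix
\section*{Appendix}
\S\ref{app:related} reviews related work. \S\ref{app:main} proves Theorems~\ref{thm:halo} and~\ref{thm:reg}. \S\ref{app:prr} proves Propositions~\ref{prop:cert} and~\ref{prop:approx}, using two lemmas proved in \S\ref{app:tech}. \S\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Related Work}\label{app:related}

\paragraph{RL with General Function Approximation.}
The frameworks of \citet{jiang17,sun19,jin21,du21,chen22} measure the progress of an optimistic algorithm by a rank or an eluder-type dimension. We take from \citet{sun19} and \citet{chen22} the idea of comparing models only through discriminators. Bounds based on the decision-estimation coefficient \citep{foster21,liu25} need an online estimation guarantee, usually obtained from a finite class or a cover. The KWIK model \citep{li08} reduces RL to prediction with abstention on adversarial inputs, which rules out thresholds. Theorem~\ref{thm:halo} is a reduction of the same kind that needs only i.i.d.\ inputs.

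\paragraph{Learning to Control Nonlinear Systems.}
For Gaussian noise, \citet{kakade20} proved regret $\tilde\cO(\sqrt{d_\phi(d_\phi+d_s)H^3T})$, and \citet{chen22} proved $\tilde\cO(H^2d_\phi\sqrt{d_sT})$ for step-dependent matrices. \citet{li22} treat exponential families, and \citet{flynn26} treat Gaussian process priors. The bound of \citet{osband14} scales with a Lipschitz constant of the future value. The bound of \citet{curi20} for Lipschitz systems is exponential in the horizon. \citet{alharbi23} allow an unknown disturbance law in finite MDPs whose drift is known at least approximately. \citet{block23} study prediction in piecewise affine systems with unknown regions, under smoothing noise.

\paragraph{Sources of the Techniques.}
Definition~\ref{def:cert} is a real-valued form of reliable learning \citep{rivest88}, and is related to the star number \citep{hanneke15}. Repeatedly sampling the unresolved items in order to halve them comes from active learning \citep{kane17}. The policies in~\eqref{eq:Q} are sparse sampling planners \citep{kearns02}. Counting rollouts with fixed noise by algebraic methods is due to \citet{ng00}, who assume a simulator. Estimating a parameter by making its residuals independent of the covariates goes back to \citet{manski83} and \citet{brown02}. Letting a competing hypothesis choose the sign of a test follows \citet{yatracos85}. The subset-sum argument in Lemma~\ref{lem:max} is in the spirit of \citet{chang02}. Group structure is also what drives the sparsification of abelian Cayley graphs \citep{basu26} and the noiseless learning of group actions \citep{li26}.

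\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:halo}}

\paragraph{Step 1: Feasibility of $M^*$.}
Given the past, the episodes of a batch are i.i.d. Their step-$h$ transitions are distributed as in Definition~\ref{def:cert}, where $\mu$ is the law of $(s_h,a_h)$ under a uniformly random member of $R$. At most $T$ batches are completed. Hence, with probability at least $1-\delta$, both conclusions of Definition~\ref{def:cert} hold for every completed batch and every $h$. We work on this event. In particular, $M^*\in\cC$ at all times.

\paragraph{Step 2: Each Batch Halves $R$.}
Consider $\cC$ just after an update, and let
\[
w_h(x)=\sup_{(P_1,\dots,P_{H-1})\in\cC}\ \sup_{b\in\cB_h}|P_hb(x)-P_h^*b(x)| .
\]
Fix $M=(P_h)_h\in\cC$, $\pi\in\Pi$ and $g\in\cG_k$. The function $b_h(s)=\EE_M^\pi[g(s_k)\mid s_{h+1}=s]$ belongs to $\cB_h$. Replacing the kernels one at a time gives
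\[
\EE_M^\pi g(s_k)-\EE^\pi g(s_k)=\sum_{h<k}\EE^\pi\bigl[P_hb_h(s_h,a_h)-P_h^*b_h(s_h,a_h)\bigr].
\]
Therefore $\wid(\pi)\le2\sum_{h<H}\EE^\pi w_h(s_h,a_h)$. By Definition~\ref{def:cert}(ii), the average of the right-hand side over $R$ is at most $2H\sqrt{K/n}\le\eta/2$. By Markov's inequality, at most half of $R$ remains. So a stage that starts with the set $R$ uses at most $1+\log_2|R|$ batches.

\paragraph{Step 3: The Length of a Phase.}
Suppose that $J\ge2$ rules in $\Pi_k$ pairwise disagree with probability more than $\eta$. Draw $m=\lceil2\log J/\eta\rceil$ independent states. A given pair of rules agrees on all of them with probability at most $J^{-2}$, so some draw separates all pairs. Thus $J\le(em)^D$, which gives $\log J=\cO(D\log(2D/\eta))$. It follows that $\log|\cN_k|=\cO(HD\log(2D/\eta))$ for all $k$.

A completed phase contains at least one batch. Hence every phase that starts has $\eta=1$ or $\eta\ge2/\sqrt T$. In particular $\eta\ge1/T$, and there are $\cO(\log 2T)$ phases. By Step 2, the number $T_\eta$ of episodes in phase $\eta$ satisfies
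\begin{equation}\label{eq:len}
T_\eta\le B/\eta^2,\qquad B=\cO\bigl(H^4DK\log(2DT)\bigr).
\end{equation}

\paragraph{Step 4: Tracking a Near-Best Policy.}
Let $V_\Pi=\sup_{\pi\in\Pi}V^\pi$, and fix $\pi^\circ\in\Pi$ with $V^{\pi^\circ}\ge V_\Pi-1/T$. We prove by induction that, at the start of phase $\eta$,
\begin{equation}\label{eq:inv}
\underline V(\pi^\circ)\ge V^{\pi^\circ}-10H^2\eta .
\end{equation}
This holds for $\eta=1$ because values lie in $[0,H]$. Since $\cC$ only shrinks, \eqref{eq:inv} stays true during the phase.

Assume~\eqref{eq:inv}. We claim that at the start of each stage $k$, some $u\in\cN_{k-1}$ satisfies
\begin{equation}\label{eq:track}
\PP_M^u\bigl(u_j(s_j)\ne\pi_j^\circ(s_j)\bigr)\le2\eta\qquad\text{for all } j<k\text{ and } M\in\cC .
\end{equation}
The claim is vacuous for $k=1$. Given such a $u$, let $\tilde\pi=(u,\pi_k^\circ,\dots,\pi_H^\circ)\in\Pi$. In any $M\in\cC$, couple the trajectories of $\tilde\pi$ and $\pi^\circ$ until their actions first differ. By~\eqref{eq:track} they differ with probability at most $2H\eta$, so
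\begin{equation}\label{eq:splice}
|V_M^{\tilde\pi}-V_M^{\pi^\circ}|\le2H^2\eta\qquad\text{for all }M\in\cC .
\end{equation}
Using~\eqref{eq:inv}, then $1/T\le\eta$, and then $M^*\in\cC$, we obtain
\[
\underline V(\tilde\pi)\ge V^{\pi^\circ}-12H^2\eta\ge V_\Pi-13H^2\eta\ge\sup_{\pi\in\Pi}\underline V(\pi)-13H^2\eta .
\]
Hence $u$ is kept, and $\wid(\pi^u)\le\eta$ at the end of the stage. If $k\le H$, maximality of the net gives a rule $u_k$ in it that disagrees with $\pi_k^\circ$ with probability at most $\eta$ under $u$ in $\hat M$. The indicator of this disagreement lies in $\cG_k$, and the law of $s_k$ under $\pi^u$ depends only on $u$. So the probability is at most $2\eta$ in every $M\in\cC$, which proves the claim for $k+1$.

At stage $H+1$ we have $u=\tilde\pi=\pi^u$. At its end, $\wid(u)\le\eta$ gives $|V_M^u-V^u|\le H\eta$ for all $M\in\cC$. Applying~\eqref{eq:splice} in $M$ and in $M^*$ yields $V_M^{\pi^\circ}\ge V^{\pi^\circ}-5H^2\eta$. This is~\eqref{eq:inv} for the next phase.

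\paragraph{Step 5: Summing over Phases.}
By Line~\ref{line:keep} and~\eqref{eq:inv}, each policy $\pi$ played in phase $\eta$ satisfies
\[
V^\pi\ge\underline V(\pi)\ge V^{\pi^\circ}-23H^2\eta\ge V_\Pi-24H^2\eta .
\]
By~\eqref{eq:len} and the Cauchy--Schwarz inequality,
\[
\Reg_\Pi(T)\le24H^2\sum_\eta\eta T_\eta\le24H^2\sum_\eta\sqrt{BT_\eta}=\cO\bigl(H^2\sqrt{BT\log 2T}\bigr).
\]
Substituting $B$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:reg}}

There are at most $T$ runs of HALO. For the run with pool size $N$, apply Proposition~\ref{prop:approx} with failure probability $\delta/(2T)$. Then condition on the pool, which fixes $\Pi$. Apply Theorem~\ref{thm:halo} with $N$ episodes and the same failure probability, taking $D$ and $K$ from Proposition~\ref{prop:cert}. The regret of the run is at most
\[
\tilde\cO\Bigl(H^{7/2}\sqrt{N\log(2|\cA|)}+H^4\sqrt{DKN}\Bigr)
=\tilde\cO\bigl(H^{11/2}d_sd_\phi^2\ell^2\sqrt N\bigr).
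\]
Cutting the last run short can only lower its regret. Sum over the powers of two $N\le T$ and substitute the value of $\ell$.\qed

\section{Proof for Piecewise Rational Regulators}\label{app:prr}

Call a finite-valued function $F(w,s)$ of a real parameter vector $w$ and a state $s$ \emph{$\ell$-tame} if its value is determined by the signs of at most $2^\ell$ polynomials in $(w,s)$, each of degree at most $2^\ell$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Any $m\geq1$ real polynomials in $p$ variables, of degree at most $k\geq1$, take at most $(8ekm)^p$ sign vectors in $\{-,0,+\}^m$ \citep{warren68,goldberg95}.
\item\label{F2} (Massart's lemma.) If $\Sigma$ is a finite set of vectors of Euclidean norm at most $\rho$, and $\varepsilon$ has independent uniform $\pm1$ entries, then $\EE\max_{\sigma\in\Sigma}\langle\varepsilon,\sigma\rangle\le\rho\sqrt{2\log|\Sigma|}$.
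\item\label{F3} (The VC inequality.) Suppose that a class of $[-1,1]$-valued functions has at most $S$ restrictions to any $m$ points. With probability at least $1-\delta$, all its empirical means on $m$ i.i.d.\ points are within $2\sqrt{2\log(2S)/m}+\sqrt{2\log(1/\delta)/m}$ of their expectations.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:cert}}

\paragraph{Step 1: Reduction to Rollouts with Fixed Noise.}
Fix $h$. Let $\cV$ consist of the following binary functions of $s$. Choose a step $k>h$, a policy $\pi\in\Pi$, matrices $U_j$ and vectors $z_j$, and run
\[
s_{h+1}=s+z_h,\qquad s_{j+1}=U_j\phi_j(s_j,\pi_j(s_j))+z_j\quad(h<j<k).
\]
Then output either $\ind\{r_k(s_k,\pi_k'(s_k))\ge\gamma\}$ or $\ind\{\pi_k'(s_k)\ne\pi_k''(s_k)\}$, for some $\pi_k',\pi_k''\in\Pi_k$ and $\gamma\in\RR$.

The free vector $z_h$ makes $\cV$ closed under translations. Every $b\in\cB_h$ is an average of members of $\cV$: take $z_h=0$, draw the later $z_j$ from the noise laws of the model, and draw $\gamma$ uniformly from $[0,1]$. It therefore suffices to verify Definition~\ref{def:cert} with $\cV$ in place of $\cB_h$.

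\begin{lemma}[Tameness]\label{lem:tame}
The map $(W,s)\mapsto\pi_k^W(s)$ is $\ell$-tame for every $k$. The class $\cV$ is an $\ell$-tame family with $p=\cO(H^2d_sd_\phi)$ real parameters.
\end{lemma}

By~\ref{F1}, each $\Pi_k$ has at most $(8em4^\ell)^{Hd_sd_\phi}$ restrictions to $m$ states. So $D=(2\ell+4)Hd_sd_\phi$ is a growth exponent.

\paragraph{Step 2: The Confidence Set.}
We drop the index $h$ and write a transition as $(\phi,y)$, where $y=U^*\phi+\xi$ and $\xi\sim\nu^*$ is independent of $\phi$. If $n<3$ we return $\cP_h$, whose width is at most $1$. Otherwise let $m=\lfloor n/3\rfloor$, and split the data into three samples $(\phi_i,y_i)$, $(\phi_i',y_i')$ and $(\phi_i'',y_i'')$, $i\in[m]$. For $v\in\cV$ and a matrix $W$, define
\[
f_v(z)=\int v(z+\xi)\,\nu^*(d\xi),\qquad
\hat f_{v,W}(z)=\frac1m\sum_{i=1}^mv(z+y_i''-W\phi_i'').
\]
For matrices $U,W$, define the following function of two transitions $(\phi,y)$ and $(\phi',y')$:
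\[
L_{U,W,v}=\sgn\Bigl(\hat f_{v,W}\bigl((W-U)(\phi-\phi')\bigr)-\hat f_{v,W}(0)\Bigr)\cdot
\Bigl(v\bigl(y-U\phi-(W-U)\phi'\bigr)-v(y'-W\phi')\Bigr).
\]
Let $\hat L_{U,W,v}$ be its mean over the $m$ pairs formed from the first two samples. For a tolerance $\epsilon$ chosen below, $\cC$ consists of the kernels $P_{U,\nu}$ such that
\begin{equation}\label{eq:conf}
\sup_{W,v}|\hat L_{U,W,v}|\le\epsilon
\qquad\text{and}\qquad
\sup_v\Bigl|\nu(v)-\frac1m\sum_{i=1}^mv(y_i-U\phi_i)\Bigr|\le\epsilon .
\end{equation}

\paragraph{Step 3: Uniform Convergence and Validity.}
Given the third sample, $L_{U,W,v}$ is determined by $2m+2$ values of $v$ at points that are affine in $(U,W)$. By~\ref{F1}, this class has at most $(8em(2m+2)4^\ell)^{p+2d_sd_\phi}$ restrictions to $m$ inputs. The same bound covers the functions $v(y-U\phi)$ and $v(\xi)$. Since $\ell\ge\log T$, \ref{F3} gives a tolerance
\[
\epsilon=\Theta\Bigl(\sqrt{\bigl(H^2d_sd_\phi\ell+\log(1/\delta)\bigr)/n}\Bigr),\qquad \epsilon\geq 1/\sqrt T,
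\]
such that, with probability at least $1-\delta$, the following hold for all $U,W,v,z$:
\begin{equation}\label{eq:uc}
|\hat L_{U,W,v}-\EE L_{U,W,v}|\le\epsilon,\quad
\Bigl|\frac1m\sum_iv(y_i-U\phi_i)-\EE v(y-U\phi)\Bigr|\le\epsilon,\quad
|\hat f_{v,U^*}(z)-f_v(z)|\le\epsilon .
\end{equation}
The first expectation is conditional on the third sample. The last bound holds for all $z$ because $\cV$ is closed under translations. We work on this event.

For $U=U^*$, the second factor of $L_{U,W,v}$ equals
\[
v\bigl(\xi-(W-U^*)\phi'\bigr)-v\bigl(\xi'-(W-U^*)\phi'\bigr),
\]
which has mean zero given $(\phi,\phi')$. Thus $\EE L_{U^*,W,v}=0$. Also $\EE v(y-U^*\phi)=\nu^*(v)$. So $(U^*,\nu^*)$ satisfies~\eqref{eq:conf}.

\paragraph{Step 4: Invariance on Average.}
Let $(U,\nu)$ satisfy~\eqref{eq:conf}, and put $\Delta=U^*-U$ and $\psi=\phi-\phi'$. For $W=U^*$, the second factor of $L_{U,W,v}$ equals $v(\xi+\Delta\psi)-v(\xi')$. Its mean given $(\phi,\phi')$ is $Y=f_v(\Delta\psi)-f_v(0)$.

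By~\eqref{eq:uc}, the first factor is the sign of a number $\hat Y$ with $|\hat Y-Y|\le2\epsilon$. Hence $\sgn(\hat Y)Y\ge|\hat Y|-2\epsilon\ge|Y|-4\epsilon$. Moreover, $\EE L_{U,U^*,v}\le2\epsilon$ by~\eqref{eq:conf} and~\eqref{eq:uc}. Therefore
\begin{equation}\label{eq:avg}
\EE\,|f_v(\Delta\psi)-f_v(0)|\le6\epsilon\qquad\text{for all }v\in\cV .
\end{equation}

\paragraph{Step 5: Moving the Supremum Inside.}
The next lemma is the only place where the width, as opposed to the average error, is controlled.

\begin{lemma}[Maximal Inequality]\label{lem:max}
Let $\cV$ be an $\ell$-tame family of binary functions on $\RR^{d_s}$ that is closed under translations. Let $\nu^*$ be any probability measure and put $f_v(z)=\int v(z+\xi)\nu^*(d\xi)$. Let $\psi$ be any random vector in $\RR^{d_\phi}$, and let $\alpha\in(0,1]$. Let $\cD$ be the set of matrices $\Delta$ such that $\EE|f_v(\Delta\psi)-f_v(0)|\le\alpha$ for all $v\in\cV$. Define
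\[
F(x)=\sup_{\Delta\in\cD}\,\sup_{v\in\cV}|f_v(\Delta x)-f_v(0)|,\qquad
\Lambda=d_\phi\log(8e4^\ell/\alpha^2).
\]
Then $\PP(F(\psi)>t)\le512\,\alpha\Lambda/t$ for all $t\in(0,1]$. Consequently, $\EE F(\psi)\le\alpha+512\,\alpha\Lambda\log(1/\alpha)$.
\end{lemma}

If $6\epsilon>1$, the width is trivially at most $6\epsilon$. Otherwise take $\alpha=6\epsilon$. By~\eqref{eq:avg}, every $(U,\nu)$ satisfying~\eqref{eq:conf} has $\Delta\in\cD$.

Fix an input $x$ with feature $\phi$, and fix $v\in\cV$. Apply the second parts of~\eqref{eq:conf} and~\eqref{eq:uc} to the translate $v(U\phi+\cdot)$. They show that $P_{U,\nu}v(x)$ is within $2\epsilon$ of
\[
\EE_{\phi'}f_v(U\phi+\Delta\phi')=\EE_{\phi'}f_v\bigl(U^*\phi+\Delta(\phi'-\phi)\bigr).
\]
On the other hand, $P^*v(x)=f_v(U^*\phi)$. Using the translate $v(U^*\phi+\cdot)$ in the definition of $F$, we get
\[
\sup_{P\in\cC}\sup_{v\in\cV}|Pv(x)-P^*v(x)|\le2\epsilon+\EE_{\phi'}F(\phi'-\phi).
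\]
Now average over $x\sim\mu$, and note that $\phi'-\phi$ has the law of $\psi$. By Lemma~\ref{lem:max} and $\alpha\ge1/\sqrt T$, the average width is $\cO(\epsilon\,d_\phi\ell\log T)$. This is at most $\sqrt{K/n}$ for the stated $K$.\qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Take $W=U^*$. The pool residuals are then the true noise vectors $\xi_h^j$. They are independent with laws $\nu_h^*$, whichever policies were played. Let $V_h^*$ and $Q_h^*$ be the optimal value functions, and set
\[
\lambda=H\sqrt{\frac{\log\bigl(2H^2N(|\cA|^2N)^H/\delta\bigr)}{2N}} .
\]
Call a state $s$ \emph{good at step $h$} if every pair $(s',a)$ that recursion~\eqref{eq:Q} reaches from $s$ at a step $k\in\{h,\dots,H-1\}$ satisfies
\[
\Bigl|\frac1N\sum_{j=1}^NV_{k+1}^*\bigl(U_k^*\phi_k(s',a)+\xi_k^j\bigr)-P_k^*V_{k+1}^*(s',a)\Bigr|\le\lambda .
\]
For fixed $s$, these pairs are indexed by at most $H(|\cA|N)^H$ sequences of actions and pool indices. A pair at step $k$ depends only on the pool noise at steps before $k$. By Hoeffding's inequality and a union bound, $s$ fails to be good with probability at most $\delta/(HN|\cA|^H)$.

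Under any deterministic policy, the law of $s_h$ is at most $|\cA|^H$ times its law under uniformly random actions. The latter law does not depend on the pool. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over the pool,
\[
\sum_{h=1}^H\PP^\pi(s_h\text{ is not good at step }h)\le1/N\qquad\text{for all }\pi .
\]

The successors of a good state in~\eqref{eq:Q} are good. Backward induction therefore gives $\max_a|Q_h^{U^*}(s,a)-Q_h^*(s,a)|\le H(\lambda+1/N)$ at every good state. For the greedy policy $\pi=\pi^{U^*}$, we conclude that
\[
V^*-V^\pi=\sum_{h=1}^H\EE^\pi\bigl[V_h^*(s_h)-Q_h^*(s_h,a_h)\bigr]\le2H^2\Bigl(\lambda+\frac1N\Bigr)+\frac HN .
\]
This is the claimed bound.\qed

\section{Proof of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:tame}}

A \emph{path} specifies, for each step in a run of consecutive steps, an action and a leaf of the corresponding tree. At most $H(|\cA|2^\tau)^H$ paths begin at a given step. Along a fixed path, the recursion $s_{j+1}=U_j\phi_j(s_j,a_j)+z_j$ expresses each state as a rational map of the initial state, the $U_j$ and the $z_j$. One step turns degree $k$ into degree at most $2^\tau k+1$, so all degrees are at most $2^{(\tau+1)H}$.

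Substitute each such state into every internal node of the trees for its step, and into $r-\gamma$ at every leaf of those trees. Collect all numerators and denominators, including the denominators of the states. This gives $2^{\cO(H(\tau+\log|\cA|))}$ polynomials of degree $2^{\cO(H\tau)}$. Denominators are nonzero along the paths actually followed. By induction on the step, the signs of these polynomials therefore determine, for every action sequence, which leaves are visited and whether each reward is at least $\gamma$.

For the policies, substitute $U_j=W_j$ and $z_j=e_j^i(W_j)$ for all choices of pool indices, and let $\gamma$ range over $\{1/N,2/N,\dots,1\}$. These substitutions are affine in $W$, and they multiply the number of polynomials by at most $N^{H+1}$. The resulting signs determine every rounded reward in~\eqref{eq:Q}. Hence they determine $Q_k^W(s,\cdot)$ and $\pi_k^W(s)$.

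A member of $\cV$ uses at most $H+2$ decision rules, each with its own copy of $W$. Substitute the states along all paths into the polynomials just found for these rules, and clear denominators. Together with the polynomials of the second paragraph, their signs determine the actions taken and the output. One more real parameter, compared with $2H$ constants, encodes $k$ and the type of output. The number and the degree of all these polynomials are $2^{\cO(H(\tau+\log(|\cA|T)))}$. The number of parameters is $\cO(H^2d_sd_\phi)$.\qed

\subsection{Proof of Lemma~\ref{lem:max}}

The tail bound is trivial for $t<32\alpha$, so assume $t\ge32\alpha$. Put
\[
\beta=\PP(F(\psi)>t),\qquad n=\lfloor t/(32\alpha)\rfloor\ge t/(64\alpha),\qquad k=\lceil32/t^2\rceil .
\]
Then $nk\le33/(32\alpha t)\le1/\alpha^2$. Draw independent copies $\psi_1,\dots,\psi_n$ of $\psi$, uniform bits $b_1,\dots,b_n\in\{0,1\}$, and $\zeta_1,\dots,\zeta_k\sim\nu^*$, all independently. Let
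\[
X=\sum_{j=1}^nb_j\psi_j,\qquad I=\{i:F(\psi_i)>t\}.
\]
For $i\in I$, choose $\Delta_i\in\cD$ and $v_i\in\cV$ \emph{as functions of $\psi_i$ alone}, such that $g_i(x)=f_{v_i}(\Delta_ix)$ satisfies $|g_i(\psi_i)-g_i(0)|>t$. Define $\tilde g_i(x)=\frac1k\sum_{l=1}^kv_i(\Delta_ix+\zeta_l)$.

\paragraph{The sum reveals the bits in $I$.}
Condition on a value of $\psi_i$ with $i\in I$. For any fixed $x$, the translate $v_i(\Delta_ix+\cdot)$ lies in $\cV$. Since $\Delta_i\in\cD$, this gives
\[
\EE|g_i(x+\psi_j)-g_i(x)|\le\alpha\qquad(j\ne i).
\]
Start from $b_i\psi_i$ and add the terms $b_j\psi_j$, $j\ne i$, one at a time. Each $\psi_j$ is independent of the current partial sum, so
\[
\EE|g_i(X)-g_i(b_i\psi_i)|\le n\alpha\le t/32 .
\]
By Markov's inequality, this difference exceeds $t/4$ with probability at most $1/8$. By Chebyshev's inequality, $|\tilde g_i(X)-g_i(X)|$ exceeds $t/4$ with probability at most $4/(kt^2)\le1/8$.

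For $i\in I$, let $\sigma_i(x)=1$ if $\tilde g_i(x)$ is closer to $g_i(\psi_i)$ than to $g_i(0)$, and let $\sigma_i(x)=-1$ otherwise. For $i\notin I$, let $\sigma_i(x)=0$. When neither deviation occurs, $\tilde g_i(X)$ is within $t/2$ of $g_i(b_i\psi_i)$, and so $\sigma_i(X)=2b_i-1$. This has conditional probability at least $3/4$. Therefore
\begin{equation}\label{eq:decode}
\EE\sum_{i=1}^n(2b_i-1)\sigma_i(X)\ge n\beta/2 .
\end{equation}

\paragraph{There are few patterns.}
Now condition on all $\psi_j$ and $\zeta_l$. The vector $\sigma(x)$ is determined by the signs of at most $nk2^\ell$ polynomials in $x\in\RR^{d_\phi}$ of degree at most $2^\ell$. By~\ref{F1}, it takes at most $e^\Lambda$ values. Each value has norm $\sqrt{|I|}$, and the set of values does not depend on the bits. By~\ref{F2} and Jensen's inequality, the left-hand side of~\eqref{eq:decode} is at most
\[
\EE\sqrt{2|I|\Lambda}\le\sqrt{2n\beta\Lambda}.
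\]
Hence $\beta\le8\Lambda/n\le512\alpha\Lambda/t$. Since $F\le1$, integrating over $t\in[\alpha,1]$ gives the bound on $\EE F(\psi)$.\qed

\section{Proof of Lower Bounds}\label{app:lower}

Parts (a)--(c) of Theorem~\ref{thm:lower} use the following standard argument.

\begin{lemma}\label{lem:needle}
Let $|\cA|=J$, and consider systems indexed by $\theta\in\cA$ in which only the first action $a$ matters and the return is $\ind\{a=\theta\}$. Suppose that, for $a\ne\theta$, the law of the trajectory is within total variation distance $1/J$ of a law $Q_a$ that does not depend on $\theta$. Then, for every learner and every $T\le J/4$, some $\theta$ gives expected regret at least $T/2$.
\end{lemma}

\begin{proof}
Run the learner on trajectories drawn from the laws $Q_a$. It tries at most $T$ first actions, so some $\theta$ is tried with probability at most $1/4$. Couple this run with the run in system $\theta$. The coupling fails before $\theta$ is tried with probability at most $T/J\le1/4$. Thus, with probability at least $1/2$, the learner never plays $\theta$ in system $\theta$.
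\end{proof}

\subsection{Correlated Noise}

\paragraph{The noise.}
Let $\cA$ be the set of vectors in $\{0,1\}^{2n}$ with exactly $n$ ones, so $2^n\le|\cA|\le4^n$. For $\theta,a\in\cA$, the gain $B=\langle\theta,a\rangle$ lies in $\{0,\dots,n\}$, and $B=n$ exactly when $a=\theta$. Choose a prime $q\in(n,2n]$, and write
\[
B(B-1)\cdots(B-n+1)=\sum_{k=1}^nc_kB^k
\]
as a polynomial over $\FF_q$. It vanishes at $0,\dots,n-1$ and is nonzero at $n$.

Let $G$ be the multiplicative group of elements of $\FF_q[t]/(t^{n+1})$ with constant term $1$. Writing $[t^k]$ for the coefficient of $t^k$, define
\[
\chi(f)=\sum_{k=1}^nc_k\,[t^k]\bigl(-tf'(t)/f(t)\bigr),\qquad f\in G .
\]
By the product rule, $\chi(fg)=\chi(f)+\chi(g)$. Since $Bt/(1-Bt)=\sum_{k\ge1}B^kt^k$, we also have
\begin{equation}\label{eq:chi}
\chi(1-Bt)=B(B-1)\cdots(B-n+1).
\end{equation}
Draw $\zeta(t)=1+\zeta_1t+\dots+\zeta_nt^n$ uniformly from the subgroup $\ker\chi$, and identify each $\zeta_k$ with an integer in $\{0,\dots,q-1\}$. Draw $Z_1,\dots,Z_n$ independently and uniformly from $\{0,\dots,16^n-1\}$. The scalar noise at step $k$ is $\zeta_k+qZ_k$. Its joint law does not depend on $\theta$.

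\paragraph{The system.}
Let $H=n+1$. The state lies in $\RR^{3n}$ and starts at zero. It stores the first action $a$ and the numbers
\[
y_k=\langle\theta,a\rangle\,x_{k-1}+\zeta_k+qZ_k,\qquad x_0=1,\quad x_k=y_k\bmod q,
\]
where $y_k$ is written at step $k$. Later actions are ignored. This has the form~\eqref{eq:dyn} with $\phi_k=(s,\,x_{k-1}a)\in\RR^{5n}$. The matrix $U_k^*$ copies $s$, stores $a$ if $k=1$, and applies $\theta$ to the second block to form $y_k$. The other coordinates carry no noise.

The only reward is $\ind\{\chi(x)\ne0\}$ at the last step, where $x(t)=1+x_1t+\dots+x_nt^n$. Each $y_k$ is an integer with $\cO(n)$ bits, which a tree can read by binary search. So $\tau=\cO(n^2)$.

\paragraph{What a trajectory reveals.}
The recursion says that $(1-Bt)\,x(t)=\zeta(t)$ in $G$. Hence $\chi(x)=-\chi(1-Bt)$, and by~\eqref{eq:chi} the return is $\ind\{a=\theta\}$.

If $a\ne\theta$, then $1-Bt\in\ker\chi$, so $x$ is uniform on $\ker\chi$. Moreover $y_k=x_k+q(Z_k+u_k)$, where the carry $u_k\in\{0,\dots,n\}$ is a function of $\zeta$ and $B$. Given $\zeta$, the vector $(Z_k+u_k)_k$ is within total variation distance $n^2/16^n\le1/|\cA|$ of $(Z_k)_k$. So $(y_k)_k$ is within the same distance of $(x_k+qZ_k)_k$, whose law does not depend on $\theta$. Lemma~\ref{lem:needle} proves part (a).\qed

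\subsection{Nonlinear Parameter and Complexity}

In both parts, $\cA=[J]$, $H=2$ and $d_s=1$. The noise is $\xi=Z+u$, where $Z$ is uniform on $\{0,\dots,L-1\}$ and $u$ is independent and uniform on $[0,\frac14]$. The only reward is at step $2$. It equals $1$ if $s_2\in[0,2L]$ has fractional part at least $\frac12$, and $0$ otherwise. This reward has complexity $\cO(\log L)$.

A shift by an integer $z\in[0,L]$ moves the law of $\xi$ by $z/L$ in total variation. A shift by a real $z\in[0,\frac18]$ moves it by $4z$. Both kinds of shift give reward $0$. A shift by $z+\frac12$, for an integer $z\in[0,L]$, gives reward $1$.

\paragraph{Part (b).}
Let $s_2=f_\theta(a)+\xi$ with $f_\theta(a)=\theta+\frac12\ind\{a=\theta\}$ for $\theta\in[J]$, and take $L=J^2$. Lemma~\ref{lem:needle} applies.

To bound the eluder dimension, let $\theta\ne\theta'$ and $g=|\theta-\theta'|\ge1$. Then $|f_\theta-f_{\theta'}|$ lies in $[g-\frac12,g+\frac12]$ everywhere. If this pair witnesses that the $t$th point of a sequence is independent of the earlier points, then $(t-1)(g-\frac12)^2<(g+\frac12)^2$. Hence $t\le9$.

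\paragraph{Part (c).}
Let $b=4J$, $L=b^{J+1}$, $\phi(a)=b^{-a}$ and $U^*=b^\theta/2$. The shift is $b^{\theta-a}/2$. It equals $\frac12$ for $a=\theta$, is an integer of size at most $b^{J-1}$ for $a<\theta$, and is at most $1/(8J)$ for $a>\theta$. Lemma~\ref{lem:needle} applies again, with $\tau=\cO(J\log J)$.\qed

\subsection{Infinitely Many Actions}

Let $s_2=\theta a+\xi$ with $\xi$ uniform on $[0,1]$, and let the only reward be $\ind\{s_2\ge2\}$. For every $\theta>0$ the optimal value is $1$.

Run the learner with $\theta=0$. There is a number $\bar a$ such that its first actions in all $T$ episodes are at most $\bar a$ with probability at least $3/4$. Now take $\theta=1/(4T\bar a)$. An action $a\le\bar a$ earns no reward, and it moves the law of $s_2$ by at most $1/(4T)$ in total variation. Coupling the two runs shows that, with probability at least $1/2$, the learner plays only such actions. This proves part (d).\qed

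\end{document}
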